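\documentclass{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\mb}{\mathbf}
\newcommand{\mat}{\mathbf{Mat}}
\renewcommand{\Re}{\mathrm{Re}\,}
\DeclareMathOperator{\ran}{Range}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Second-order error bounds for rank-adaptive time integration of tree tensor networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rank-adaptive Basis-Update \& Galerkin integrator for tree tensor networks has a first-order error bound that is independent of small singular values, but second order has been observed in computations. We prove a second-order bound, again independent of small singular values, for the unmodified integrator applied to linear differential equations. It holds for all trees and tree ranks. We assume that the right-hand side is Lipschitz continuous in time and state and almost tangential to the tensor network manifold in a fixed neighborhood of the numerical solution, and that the substeps are solved exactly. For nonlinear equations we identify the coupling term that causes first order, and we remove it by a correction that needs no further rank augmentation. With truncation by the hierarchical singular value decomposition, the tolerance enters the error bound without division by the stepsize, with constants polynomial in the rank and the tensor order. Examples show that the orders, and the factor $\sqrt r$ by which the maximal rank $r$ enters the second-order bound, cannot be improved.
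\end{abstract}

\section{Introduction}
Tree tensor networks (TTNs) represent tensors of high order $d$ by small factors attached to the vertices of a tree. We are concerned with their use for approximating the solution of
\begin{equation}\label{ode}
\dot A(t)=F(t,A(t)),\qquad A(0)=A^0\in\cV=\C^{n_1\times\dots\times n_d}.
\end{equation}
The manifold of TTNs of a given tree rank is strongly curved where matricizations have small singular values. An error bound for a time integrator is called {\it robust} if it does not depend on these singular values. Such bounds go back to Kieri, Lubich and Walach \cite{KLW16} and were extended to general TTNs in \cite{CLW21}.

Building on the Basis-Update \& Galerkin (BUG) integrators of \cite{CL22,CKL22}, Ceruti, Lubich and Sulz \cite{CLS23} introduced a rank-adaptive TTN integrator. Their Theorem~5.1 gives the robust bound
\begin{equation}\label{old}
\|Y^k-A(t_k)\|\le c_0\delta+c_1\eps+c_2h+c_3\vartheta/h
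\end{equation}
for bounded and Lipschitz continuous $F$. Here $h$ is the stepsize, $\delta$ is the initial error, $\vartheta$ is the truncation tolerance, and $\eps$ bounds the component of $F$ normal to the manifold in a ball containing the solution. The dependence of the constants on the tree is not specified. In \cite[Section~7.1]{CLS23} the authors report second order for a linear Schr\"odinger equation and leave its explanation open. For the nonlinear Vlasov--Poisson equation, the matrix version of the same integrator showed only first order \cite[Section~5.3]{CEKL24}.

Robust bounds of higher order have since been obtained by changing the method. For matrices, see \cite{CEKL24,K25} for order two and \cite{NR26,HKS26,ZH26,Z26} for higher orders. For TTNs, the parallel integrator of \cite{CKLS24} again satisfies a bound of the form \eqref{old}. The closest result to ours is that of Kusch and Sulz \cite{KS26}, who construct two robust second-order TTN integrators by enlarging the bases before the differential equations for the factors are solved. We know of no robust bound of order greater than one for the integrator of \cite{CLS23} itself.

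Here we prove such a bound. We keep the assumptions of \cite{CLS23}, in a localized form, and add Lipschitz continuity in $t$. As there, the substeps are taken to be solved exactly. With $r$ the maximal rank, we obtain the following for all trees and tree ranks.
\begin{enumerate}
\item[(i)] For linear $F$, the unmodified integrator has the error bound
$$
O\bigl(\delta+\sqrt d\,\eps+d^{3/2}\sqrt r\,h^2\bigr)+O(\text{sum of the truncation errors}),
$$
with constants independent of the tree, the ranks and the mode dimensions. For general $F$ there is a further term $\sqrt d\,\kappa h$, where $\kappa$ is an explicit coupling constant.
\item[(ii)] A correction of the basis update gives the bound in (i) also for nonlinear $F$. It needs no differentiability of $F$ and no ranks beyond $2r$, and it leaves the number and the dimensions of the differential equations unchanged.
\item[(iii)] If ranks are truncated by the hierarchical singular value decomposition (SVD), the error in both cases is $O(\delta+\eps+h^2+\vartheta)$, with constants polynomial in $d$ and $r$.
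\end{enumerate}

The proof uses a comparison tensor whose row space makes a bounded angle with that of the starting value. In the matrix case, this device is due to Zhang and Hu \cite{ZH26}; see also \cite{Z26}. They derive the bound on the angle from assumptions on all matrices of rank at most $r$. On a tree, the rank constraints of different matricizations are coupled, and we do not bound the angle in each step. Instead, we measure its effect by a difference of nuclear norms and show by convexity that the {\it sum} of these differences over all steps is small.

Section~\ref{sec:ttn} collects facts about TTNs in terms of orthogonal projections. In Section~\ref{sec:alg} we write the integrator in these terms and introduce the correction. Section~\ref{sec:main} states the error bounds.

The local and global errors are estimated in Sections~\ref{sec:local} and~\ref{sec:global}. In Section~\ref{sec:linear} we show that $\kappa$ is small for linear equations. Section~\ref{sec:ex} gives examples for which the bounds are attained.

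In the Appendix we bound the distance of exact solutions from the manifold, allowing for loss of rank.

\section{Recap: Tree tensor networks}\label{sec:ttn}
Matrices are written in boldface. The norm $\|\cdot\|$ is the Euclidean norm of the entries, $\|\cdot\|_2$ is the spectral norm, and $\|\cdot\|_*$ is the nuclear norm. For orthogonal projections we write $P^\perp=I-P$, and $P\le P'$ means $\ran P\subseteq\ran P'$.

\subsection{Branches and projections}
Let $\bar\tau$ be a rooted tree with leaves $1,\dots,d$, in which every inner vertex has at least two children. It has $N\le 2d-2$ edges. Removing an edge leaves two {\it branches} $\alpha$ and $\neg\alpha$. The branches that do not contain the root are the proper subtrees $\tau<\bar\tau$. Deleting from $\alpha$ the endpoint of the removed edge leaves its {\it direct subbranches} $\alpha_1,\dots,\alpha_m$, with $m=0$ if $\alpha$ is a leaf. We write $\beta\le\alpha$ if the branch $\beta$ is contained in $\alpha$.

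Let $\cV_\alpha$ be the tensor product of the spaces $\C^{n_l}$ over the leaves of $\alpha$, so that $\cV=\cV_\alpha\otimes\cV_{\neg\alpha}$. Let $\mat_\alpha(X)$ be the corresponding matricization. The TTNs of full tree rank $(r_\tau)$ form the smooth manifold
$$
\M=\{X\in\cV:\ \operatorname{rank}\mat_\tau(X)=r_\tau\ \text{ for all }\tau<\bar\tau\};
$$
see \cite{UV13,FHN21,CLW21}. We set $r_{\neg\tau}=r_\tau$. Tensors in the closure $\overline\M$ have ranks at most~$r_\tau$.

Fix $Y\in\M$ and let $\cU_\alpha=\ran\mat_\alpha(Y)$. Let $P_\alpha$ be the orthogonal projection of $\cV$ onto $\cU_\alpha\otimes\cV_{\neg\alpha}$, and set
$$
Q_\alpha=P_{\neg\alpha},\qquad W_\alpha=P_{\alpha_1}\cdots P_{\alpha_m}\quad(W_\alpha=I\text{ for a leaf}).
$$
If $\mat_\alpha(Y)=\mb U\mb S\mb V^*$ is the reduced SVD, then $P_\alpha$ multiplies the matricization by $\mb U\mb U^*$ from the left, and $Q_\alpha$ multiplies it by $\mb V\mb V^*$ from the right. Operators that act on disjoint branches commute. From $W_\alpha Y=Y$ we get $P_\alpha\le W_\alpha\le P_{\alpha_i}$, and hence
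\begin{equation}\label{nested}
P_\alpha\le W_\alpha\le P_\beta\ \text{ if }\beta<\alpha,\qquad Q_\alpha\le P_\beta\ \text{ if $\alpha$ and $\beta$ are disjoint}.
\end{equation}

\subsection{Tangent vectors}
We denote by $\Pi_Y$ the orthogonal projection onto the tangent space of $\M$ at $Y$. The following is a version of the known decomposition of this space; cf.~\cite{UV13,LOV15}.

\begin{lemma}\label{lem:tangent}
{\rm(a)} The linear space $\cL_\beta=\ran(W_\beta Q_\beta)$ contains $Y$, and $\cL_\beta\cap\M$ is dense in $\cL_\beta$. In particular, $\cL_\beta\subseteq\overline\M$.

{\rm(b)} Let $T$ be tangent to $\M$ at $Y$ and set $T_\beta=(W_\beta-P_\beta)Q_\beta T\in\cL_\beta$. Then, for every branch $\alpha$,
$$
P_\alpha^\perp Q_\alpha^\perp T=0,\qquad P_\alpha^\perp T=\sum_{\beta\le\alpha}T_\beta ,
$$
and the sum consists of at most $N$ mutually orthogonal terms.
\end{lemma}

\begin{proof}
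(a) Every edge has a branch $\beta'$ that lies in $\neg\beta$ or in a direct subbranch of $\beta$. For $X\in\cL_\beta$ we have $P_{\beta'}X=X$ by \eqref{nested}. So no rank of $X$ exceeds that of~$Y$. On the line through $X$ and $Y$ the ranks therefore equal those of $Y$, except at finitely many points.

(b) The first identity holds for the derivative of any curve of matrices of constant rank. For $i\ne j$ we have $P_{\alpha_j}^\perp\le Q_{\alpha_i}^\perp$, and so $P_{\alpha_j}^\perp P_{\alpha_i}^\perp T=0$. Expanding $W_\alpha=\prod_i(I-P_{\alpha_i}^\perp)$ gives $W_\alpha^\perp T=\sum_iP_{\alpha_i}^\perp T$. The first identity also gives $(W_\alpha-P_\alpha)T=T_\alpha$. Hence $P_\alpha^\perp T=T_\alpha+\sum_iP_{\alpha_i}^\perp T$, and the second identity follows by induction. If $\beta<\beta'$, or if $\beta$ and $\beta'$ are disjoint, then $P_\beta T_{\beta'}=T_{\beta'}$ by \eqref{nested}, whereas $P_\beta T_\beta=0$. This proves the orthogonality.
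\end{proof}

\section{Rank-adaptive tree tensor network integrator}\label{sec:alg}
Let $t_j=jh$. We describe the step from $Y=Y^j\ne0$ to $Y^{j+1}$. The manifold $\M=\M^j$ is that of the actual tree rank of $Y^j$, and all projections refer to $Y^j$. We set $Q_{\bar\tau}=I$ and
$$
T=\Pi_YF(t_j,Y).
$$

\subsection{Recap: basis update and Galerkin step}
Let $\lambda=0$ for the moment. For each subtree $\tau\le\bar\tau$, from the leaves to the root, do the following.
\begin{enumerate}
\item Set $\wh W_\tau=I$ if $\tau$ is a leaf, and $\wh W_\tau=\wh P_{\tau_1}\cdots\wh P_{\tau_m}$ if $\tau=(\tau_1,\dots,\tau_m)$. On $[t_j,t_{j+1}]$, solve
\begin{equation}\label{Z}
\dot Z_\tau(t)=\wh W_\tau Q_\tau F\bigl(t,\,Z_\tau(t)+\lambda(t-t_j)Q_\tau^\perp T\bigr),\qquad Z_\tau(t_j)=Y.
\end{equation}
\item If $\tau<\bar\tau$, set $\wh\cU_\tau=\cU_\tau+\ran\mat_\tau(Z_\tau(t_{j+1}))$, and let $\wh P_\tau$ be the orthogonal projection onto $\wh\cU_\tau\otimes\cV_{\neg\tau}$.
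\end{enumerate}
The result $\wh Y^{j+1}=Z_{\bar\tau}(t_{j+1})$ is then truncated to $Y^{j+1}$. By induction from the leaves, $Z_\tau(t)$ lies in the range of $\wh W_\tau Q_\tau$, and
\begin{equation}\label{hat-nested}
P_\tau\le\wh P_\tau\le\wh W_\tau,\qquad\dim\wh\cU_\tau\le2r_\tau\qquad(\tau<\bar\tau).
\end{equation}

For $\lambda=0$ this is the integrator of \cite[Algorithms 4--6]{CLS23}. Indeed, the prolongations used there compose to an isometry onto $\ran Q_\tau$, which takes the reduced starting value to $Y$ and the reduced function to $Q_\tau F$. Under this isometry, \eqref{Z} is the equation for the basis matrix if $\tau$ is a leaf, and the Galerkin equation for the connection tensor otherwise. The space $\wh\cU_\tau$ is the range of the augmented basis matrix.

\subsection{A corrected basis update}
We call the method with $\lambda=1$ the {\it corrected integrator}. It supplies $F$ with an Euler prediction of the motion outside $\tau$, which is otherwise frozen. Euler predictions are used in \cite{K25,KS26} to enlarge the bases. Here the prediction enters only the argument of $F$, so the spaces in which \eqref{Z} is solved keep their dimensions. Evaluating the right-hand side of \eqref{Z} does become more expensive.

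The argument of $F$ has all ranks at most $2r_\sigma$, $\sigma<\bar\tau$. To see this, note that $T'=Q_\tau^\perp T=P_\tau Q_\tau^\perp T$ is a tangent vector by Lemma~\ref{lem:tangent}. For $\sigma<\tau$, both $Z_\tau$ and $T'$ lie in $\ran\wh P_\sigma$. For $\beta\le\neg\tau$, we have $P_\beta Z_\tau=Z_\tau$ and $T'=P_\beta T'+Q_\beta P_\beta^\perp T'$.

The correction vanishes at the root. So $\wh Y^{j+1}$ is still obtained by a Galerkin method in a linear space containing $Y^j$. This is all that the proofs in \cite[Section~6]{CLS23} use to show, for the full tree, conservation of norm and energy for Schr\"odinger equations and energy decay for gradient systems.

\subsection{Rank truncation}\label{subsec:trunc}
Any truncation is allowed in Theorems~\ref{thm:main} and~\ref{thm:linear}. It enters through
$$
\Theta_k=\sum_{j<k}\|Y^{j+1}-\wh Y^{j+1}\|.
$$
For Algorithm~7 of \cite{CLS23}, Theorem~A.1 of that paper bounds each term by a multiple of $\vartheta$, so that $\Theta_k=O(\vartheta/h)$.

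In Theorem~\ref{thm:trunc} we use Grasedyck's {\it hierarchical SVD} \cite{G10}. For $\tau<\bar\tau$, let $s_\tau$ be the smallest positive integer for which the singular values of $\mat_\tau(\wh Y^{j+1})$ beyond the $s_\tau$th have Euclidean norm $e_\tau\le\vartheta$. The orthogonal projections onto the first $s_\tau$ left singular vectors are applied to $\wh Y^{j+1}$, parents before children. Later projections act inside $\tau$ or outside $\tau$ and cannot raise the rank of $\mat_\tau$. Together with the triangle inequality, this gives
\begin{equation}\label{hsvd}
\operatorname{rank}\mat_\tau(Y^{j+1})\le s_\tau,\qquad\|Y^{j+1}-\wh Y^{j+1}\|\le\sum_{\tau<\bar\tau}e_\tau .
\end{equation}

\section{Robust error bounds}\label{sec:main}
Let $t_k\le t^*$, and let $r$ be the largest rank of $\mat_\tau(Y^j)$ for $\tau<\bar\tau$ and $j\le k$. For some $\rho>0$, let $\cB_j=\{X\in\cV:\|X-Y^j\|\le\rho\}$. The equations \eqref{Z} are taken to be solved exactly. We assume the following for all $j<k$ and $s,t\in[t_j,t_{j+1}]$.

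1. The function $F$ is continuous, and with positive constants $L,B,M$,
\begin{align*}
&\|F(t,X)-F(t,\wt X)\|\le L\|X-\wt X\|&&\text{for }X,\wt X\in\cV,\\
&\|F(t,X)\|\le B,\qquad\|F(t,X)-F(s,X)\|\le M|t-s|&&\text{for }X\in\cB_j.
\end{align*}

2. The normal component is bounded by
$$
\|F(t,X)-\Pi_XF(t,X)\|\le\eps\qquad\text{for }X\in\M^j\cap\cB_j.
$$

3. The initial error is bounded by $\|Y^0-A^0\|\le\delta$.

\smallskip
Apart from the Lipschitz condition in $t$, which is void for autonomous problems, these conditions follow from those behind \eqref{old}. There, assumption 2 is imposed in a ball $\|X\|\le\rho_0$ with $\rho_0>\max_t\|A(t)\|$. For $\rho=\frac12(\rho_0-\max_t\|A(t)\|)$ this ball contains $\cB_j$ as long as the error is at most $\rho$. If the error bounds below are at most $\rho$, this holds by induction on $j$.

For $\lambda=0$, we define the {\it coupling constant} $\kappa$ as the smallest number such that
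\begin{equation}\label{kappa}
\bigl\|P_\tau^\perp Q_\tau\bigl(F(t_j+s,Y+sT)-F(t_j+s,Y+sQ_\tau T)\bigr)\bigr\|\le\kappa s
\end{equation}
for $0\le s\le h$, all $\tau<\bar\tau$ and all $j<k$, where $Y=Y^j$. It measures how much the motion outside $\tau$ changes the velocity of the basis of $\tau$. We always have $\kappa\le LB$. For the corrected integrator we set $\kappa=0$. Finally, let
$$
h_0=\min\Bigl\{\frac1{8L},\frac{\rho}{20B}\Bigr\}.
$$

\begin{theorem}[Error bound]\label{thm:main}
Under assumptions {\rm 1--3} and for $h\le h_0$, both integrators satisfy
$$
\|Y^k-A(t_k)\|\le e^{Lt_k}\delta+c\,\Theta_k+c\sqrt d\,\Bigl(\eps+h\min\bigl\{1,\ \kappa+d\sqrt r\,h\bigr\}\Bigr),
$$
where $c$ depends only on $L,B,M,t^*$ and $\rho$. If $d\sqrt r\,h\le h_0$, then $c$ does not depend on $\rho$.
\end{theorem}

The first entry of the minimum gives \eqref{old} with an explicit dependence on the tree. The second shows that the corrected integrator is of order two for every admissible~$F$. For the original integrator, the first-order term is controlled by the nonlinear part of~$F$.

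\begin{theorem}[Linear equations]\label{thm:linear}
In addition to the hypotheses of Theorem~{\rm\ref{thm:main}}, let $\|Y^j\|\le R$ for $j<k$, and let
$$
F(t,X)=H(t)[X]+G(t,X),
$$
where $H(t)$ is linear and $G(t,\cdot)$ has Lipschitz constant $\nu\ge0$ on $\cB_j$ for $t\in[t_j,t_{j+1}]$. Then the original integrator has $\kappa\le c\sqrt{dr}\,(\eps+\nu)$, and
$$
\|Y^k-A(t_k)\|\le e^{Lt_k}\delta+c\,\Theta_k+c\sqrt d\,\Bigl(\eps+d\sqrt r\,(h^2+\nu h)\Bigr),
$$
where $c$ depends only on $L,B,M,t^*,\rho$ and $R$. In particular, the bound is of second order for $F(t,X)=H(t)[X]+G(t)$.
\end{theorem}

\begin{theorem}[No accumulation of the tolerance]\label{thm:trunc}
Under the hypotheses of Theorem~{\rm\ref{thm:main}}, and with truncation by the hierarchical SVD with tolerance $\vartheta$,
$$
\|Y^k-A(t_k)\|\le e^{Lt_k}\delta+C\,(\eps+\kappa h+h^2+\vartheta),
$$
where $C$ depends only on $L,B,M,t^*,\rho$ and, polynomially, on $d$ and $r$. The term $\kappa h$ is absent for the corrected integrator. In the situation of Theorem~{\rm\ref{thm:linear}} it can be replaced by $\nu h$, with $C$ depending also on $R$.
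\end{theorem}

No constant depends on singular values or on the dimensions $n_l$.

{\sc Remark.} As in \eqref{old}, the number $\eps$ refers to the manifolds selected by the algorithm, and so it depends on $\vartheta$ and $h$. Theorem~\ref{thm:trunc} does not say that a large tolerance is harmless, only that its accumulated effect is already accounted for by $\eps$. We do not claim that theorem for Algorithm~7 of \cite{CLS23}. Further, assumption 2 with small $\eps$ on balls of fixed radius is a substantial restriction, here as in \cite{CLS23}, and we have not verified it for the spin system computed there. In Theorem~\ref{thm:main}, a radius of the size $d\sqrt r\,h$ suffices. The bounds in \cite{KS26} involve the normal component at the doubled rank, which can be smaller than $\eps$.

In the proofs we assume $0<\eps\le B$, which is no loss of generality. We set $K=M+2LB$ and write $A_j$ for the solution of the differential equation with $A_j(t_j)=Y^j$. By Gronwall's inequality and $hL\le1/8$, any two solutions satisfy
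\begin{equation}\label{flow}
\|(\wt A-A)(t+s)-(\wt A-A)(t)\|\le(e^{Ls}-1)\|(\wt A-A)(t)\|,\qquad e^{Lh}-1\le2Lh.
\end{equation}

\section{Local error}\label{sec:local}
In this section we consider a single step. We shift time so that $t_j=0$ and write $A$ for $A_j$. The local error before truncation is $\wh\ell=\|Z_{\bar\tau}(h)-A(h)\|$.

For $\tau<\bar\tau$, let $E_\tau=\wh W_\tau-\wh P_\tau$. By \eqref{hat-nested} and the definition of $\wh\cU_\tau$, this is an orthogonal projection acting on $\cV_\tau$, with
\begin{equation}\label{E}
E_\tau P_\tau=0,\qquad E_\tau\wh W_\tau=E_\tau,\qquad E_\tau Y=E_\tau Z_\tau(h)=0.
\end{equation}
Since the $\wh P_{\tau_i}$ commute, we have $\|\wh W_\tau^\perp X\|^2\le\sum_i\|\wh P_{\tau_i}^\perp X\|^2$, and each term equals $\|E_{\tau_i}X\|^2+\|\wh W_{\tau_i}^\perp X\|^2$. Induction yields
\begin{equation}\label{W-sum}
\|\wh W_\tau^\perp X\|^2\le\sum_{\sigma<\tau}\|E_\sigma X\|^2\qquad\text{for }X\in\cV,\ \tau\le\bar\tau.
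\end{equation}

\subsection{First estimates}
We set $\mu=\sqrt N(\eps+Kh)$.

\begin{lemma}\label{lem:first}
For $h\le h_0$ we have $\wh\ell\le3\mu h$ and
\begin{align}
&\|Z_{\bar\tau}(h)-A(h)+\wh W_{\bar\tau}^\perp A(h)\|\le\tfrac32L\mu h^2,\label{root}\\
&\|E_\tau Q_\tau A(h)\|\le\tfrac12(\kappa+3L\mu)h^2\qquad(\tau<\bar\tau).\label{EQ}
\end{align}
\end{lemma}

\begin{proof}
Let $X_\tau(t)=Z_\tau(t)+\lambda tQ_\tau^\perp T$. Both $A(t)$ and $X_\tau(t)$ stay within $2Bt<\rho$ of $Y$. By assumptions 1 and 2, $F(t,A(t))$ and $F(t,X_\tau(t))$ therefore differ from $T$ by at most $\eps+Kh$. From \eqref{E} we obtain
$$
0=E_\tau Q_\tau\int_0^hF(t,X_\tau(t))\,dt .
$$
Since $E_\tau T=E_\tau Q_\tau T$ by Lemma~\ref{lem:tangent}, this implies $\|E_\tau T\|\le\eps+Kh$. Then \eqref{W-sum} gives $\|\wh W_\tau^\perp T\|\le\mu$ for all $\tau\le\bar\tau$. We now write
$$
\dot Z_\tau-Q_\tau T=\wh W_\tau Q_\tau\bigl(F(t,X_\tau)-T\bigr)-Q_\tau\wh W_\tau^\perp T
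$$
and integrate, which yields
\begin{equation}\label{taylor}
\|Z_\tau(t)-Y-tQ_\tau T\|\le2\mu t,\qquad\|A(t)-Y-tT\|\le\mu t .
\end{equation}
In particular, $\|Z_{\bar\tau}(t)-A(t)\|\le3\mu t$. This proves the first claim. It also proves \eqref{root}, where the tensor inside the norm equals $\wh W_{\bar\tau}\int_0^h(F(t,Z_{\bar\tau})-F(t,A))\,dt$.

Again by \eqref{E},
$$
E_\tau Q_\tau A(h)=E_\tau Q_\tau\int_0^h\bigl(F(t,A(t))-F(t,X_\tau(t))\bigr)\,dt .
$$
We replace $A(t)$ by $Y+tT$ and $X_\tau(t)$ by $Y+tQ_\tau T+\lambda tQ_\tau^\perp T$. By \eqref{taylor}, the integrand changes by at most $3L\mu t$. The new integrand vanishes if $\lambda=1$. If $\lambda=0$, its image under $E_\tau Q_\tau$ is bounded by $\kappa t$, because of \eqref{kappa} and $E_\tau\le P_\tau^\perp$. This gives \eqref{EQ}.
\end{proof}

\subsection{The component outside the old row space}
By \eqref{root} and \eqref{W-sum} we need to bound $E_\tau A(h)$, whereas \eqref{EQ} controls only $E_\tau Q_\tau A(h)$. The gap is measured by
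$$
\omega_\tau=\|\mat_\tau(P_\tau A(h))\|_*-\|\mat_\tau(P_\tau Q_\tau A(h))\|_*\ \ge0 .
$$

\begin{lemma}\label{lem:transfer}
If $\sqrt r\,h\le h_0$, then
$$
\|E_\tau A(h)\|\le4\,\|E_\tau Q_\tau A(h)\|+20h\,(\eps+L\omega_\tau).
$$
\end{lemma}

\begin{proof}
We identify tensors with their $\tau$-matricizations. We choose orthonormal bases in which $P_\tau$ keeps the first $r_\tau$ rows and $Q_\tau$ the first $r_\tau$ columns, and write
$$
A(h)=\begin{pmatrix}\mb X_{11}&\mb X_{12}\\ \mb X_{21}&\mb X_{22}\end{pmatrix},\qquad\|\mb X_{12}\|\le hB .
$$

(i) {\it A modified starting value.} Let
$$
\mb R_0=(\mb X_{11}\mb X_{11}^*)^{1/2},\qquad\mb R=(\mb X_{11}\mb X_{11}^*+\mb X_{12}\mb X_{12}^*)^{1/2},
$$
and let $\mb X_{11}=\mb R_0\mb O$ with $\mb O$ unitary. The square root is operator monotone \cite[Chapter~V]{B97}, so $\mb R-\mb R_0$ is positive semidefinite. Its trace is $\omega_\tau$. Moreover, $\tr(\mb R\mb R_0)\ge\tr\mb R_0^2$. For $b=\|\mb R-\mb R_0\|$ we thus have
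$$
b\le\omega_\tau,\qquad b^2\le\tr\mb R^2-\tr\mb R_0^2=\|\mb X_{12}\|^2\le(hB)^2 .
$$
Set $\eta=4h(\eps+Lb)>0$. Let $\Delta$ have the upper left block $(\mb R-\mb R_0+2\eta\mb I)\mb O$ and zeros elsewhere. Since $8L\sqrt r\,h\le1$,
$$
\|\Delta\|\le b+2\sqrt r\,\eta\le2b+8\sqrt r\,h\eps\le10\sqrt r\,hB\le\rho/2 .
$$
The tensor $Y+\Delta$ lies in $\ran(P_\tau Q_\tau)\subseteq\cL_\tau\subseteq\overline\M$.

(ii) {\it A comparison tensor.} By Lemma~\ref{lem:dist} in the Appendix, the exact solution starting from $Y+\Delta$ is, at time $h$, within $2h\eps$ of some $\wt X\in\overline\M$. By \eqref{flow},
$$
\wt X=A(h)+\Delta+D,\qquad\|D\|\le2h\eps+2Lh(b+2\sqrt r\,\eta)\le\eta .
$$
With $\mb J=(\mb R+2\eta\mb I)^{-1}$, the upper blocks of $\wt X$ satisfy
$$
\mb J\wt{\mb X}_{11}=\mb O+\mb J\mb D_{11},\qquad\mb J\wt{\mb X}_{12}=\mb J\mb X_{12}+\mb J\mb D_{12}.
$$
Here $\|\mb J\mb D_{1i}\|_2\le\frac12$, and $\|\mb J\mb X_{12}\|_2\le1$ because $\mb R^2-\mb X_{12}\mb X_{12}^*$ is positive semidefinite. Hence $\wt{\mb X}_{11}$ is invertible, and $\mb\Gamma=\wt{\mb X}_{11}^{-1}\wt{\mb X}_{12}$ has $\|\mb\Gamma\|_2\le3$.

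(iii) {\it Conclusion.} As $\wt X$ has rank at most $r_\tau$, we must have $\wt{\mb X}_{22}=\wt{\mb X}_{21}\mb\Gamma$. The projection $E_\tau$ acts from the left and annihilates the first $r_\tau$ rows. Therefore $\|E_\tau\wt X\|\le\sqrt{10}\,\|E_\tau Q_\tau\wt X\|$ and $E_\tau\Delta=0$. It follows that
$$
\|E_\tau A(h)\|\le\eta+4\bigl(\|E_\tau Q_\tau A(h)\|+\eta\bigr),
$$
and $b\le\omega_\tau$ completes the proof.
\end{proof}

Now let $d\sqrt r\,h\le h_0$. Then $Lh\sqrt N\le1$, and so $L\mu h^2\le h\eps+\sqrt NLKh^3$. Combining \eqref{W-sum} with Lemmas~\ref{lem:first} and~\ref{lem:transfer}, we arrive at
\begin{equation}\label{local2}
\wh\ell\le c\sqrt d\,\bigl(h\eps+\kappa h^2+\sqrt d\,h^3\bigr)+20Lh\sum_{\tau<\bar\tau}\omega_\tau ,
\end{equation}
where $c$ depends only on $L$ and $K$.

\section{Global error}\label{sec:global}
We restore the step index and set
$$
\Lambda_k=\sum_{j<k}\wh\ell_j,\qquad\ell_j=\|Y^{j+1}-A_j(t_{j+1})\|,\qquad\text{so that}\quad\sum_{j<k}\ell_j\le\Lambda_k+\Theta_k .
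$$
Transporting the local errors by the exact flow gives
\begin{equation}\label{fan}
\|Y^k-A(t_k)\|\le e^{Lt_k}(\delta+\Lambda_k+\Theta_k).
\end{equation}

\subsection{Summation of the nuclear norm differences}
For a single step, the obvious bound is $\omega_\tau^j\le\sqrt r\,hB$, which leads only to first order in \eqref{local2}. The following key lemma shows that a bound of this size holds for the sum over all steps, up to the accumulated local errors.

\begin{lemma}\label{lem:sum}
For $h\le h_0$ and every $\tau<\bar\tau$,
$$
\sum_{j<k}\omega_\tau^j\le\sqrt r\,\bigl(2h(B+Kt_k)+5(\Lambda_k+\Theta_k)\bigr).
$$
\end{lemma}

\begin{proof}
We again identify tensors with their $\tau$-matricizations. For the reduced SVD $Y^j=\mb U_j\mb S_j\mb V_j^*$, let $\mb G_j=\mb U_j\mb V_j^*$. This is a subgradient of the nuclear norm: we have $\|\mb G_j\|\le\sqrt r$ and
$$
\Re\langle\mb G_j,X\rangle\le\|X\|_*\ \text{ for all }X,\qquad\Re\langle\mb G_j,Y^j\rangle=\|Y^j\|_* .
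$$
Let $P_\tau,Q_\tau$ be the projections at $Y^j$, and let $X=A_j(t_{j+1})$. Since $P_\tau(X-Y^{j+1})$ has rank at most $r$ and $P_\tau Q_\tau\mb G_j=\mb G_j$,
\begin{align*}
\|P_\tau X\|_*&\le\|Y^{j+1}\|_*+\sqrt r\,\ell_j=\Re\langle\mb G_{j+1},Y^{j+1}\rangle+\sqrt r\,\ell_j,\\
\|P_\tau Q_\tau X\|_*&\ge\Re\langle\mb G_j,X\rangle\ge\Re\langle\mb G_j,Y^{j+1}\rangle-\sqrt r\,\ell_j .
\end{align*}
We subtract these inequalities and use $\Re\langle\mb G_{j+1}-\mb G_j,Y^j\rangle\le0$ to get
$$
\omega_\tau^j\le\Re\langle\mb G_{j+1}-\mb G_j,\,Y^{j+1}-Y^j\rangle+2\sqrt r\,\ell_j .
$$
With $F_j=F(t_j,Y^j)$, assumption 1 yields
$$
\|Y^{j+1}-Y^j-hF_j\|\le\tfrac12Kh^2+\ell_j,\qquad\|F_{j+1}-F_j\|\le Kh+L\ell_j .
$$
By the first of these bounds,
$$
\omega_\tau^j\le h\,\Re\langle\mb G_{j+1}-\mb G_j,F_j\rangle+\sqrt r\,(Kh^2+4\ell_j).
$$
Summation by parts gives
$$
\sum_{j<k}\langle\mb G_{j+1}-\mb G_j,F_j\rangle=\langle\mb G_k,F_{k-1}\rangle-\langle\mb G_0,F_0\rangle-\sum_{j=1}^{k-1}\langle\mb G_j,F_j-F_{j-1}\rangle .
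$$
By the second bound, this has modulus at most $\sqrt r\,(2B+Kt_k+L\sum_{j<k}\ell_j)$. Since $hL\le1$, the result follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
For all $h\le h_0$, Lemma~\ref{lem:first} gives
\begin{equation}\label{Lambda1}
\Lambda_k\le c\sqrt d\,(\eps+h).
\end{equation}
Suppose first that $d\sqrt r\,h\le h_0$. We sum \eqref{local2} over $j$ and apply Lemma~\ref{lem:sum}, in which we bound $\Lambda_k$ by \eqref{Lambda1}. This gives
$$
\Lambda_k\le c\sqrt d\,\bigl(\eps+\kappa h+\sqrt d\,h^2\bigr)+c\,d\sqrt r\,h\,\bigl(\sqrt d\,(\eps+h)+\Theta_k\bigr).
$$
As $d\sqrt r\,h\le1/(8L)$, we conclude that
\begin{equation}\label{Lambda2}
\Lambda_k\le c\sqrt d\,\bigl(\eps+\kappa h+d\sqrt r\,h^2\bigr)+c\min\{1,d\sqrt r\,h\}\,\Theta_k .
\end{equation}
So far, the constants depend only on $L,B,M,t^*$.

If $d\sqrt r\,h>h_0$, then $h<d\sqrt r\,h^2/h_0$. In this case \eqref{Lambda2} follows from \eqref{Lambda1}, with $c$ depending also on $h_0$. Inserting the smaller of the bounds \eqref{Lambda1} and \eqref{Lambda2} into \eqref{fan} proves the theorem. \hfill$\square$

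\subsection{Proof of Theorem \ref{thm:trunc}}
Truncating back to the starting rank costs no more than the local error; this observation is used for matrices in \cite{CEKL24,Z26}. We combine it with a count of the steps in which a rank decreases.

Fix $\tau$. Let $r^j$ be the rank of $\mat_\tau(Y^j)$, and let $s^j$ and $e^j\le\vartheta$ be the numbers $s_\tau$ and $e_\tau$ of Section~\ref{subsec:trunc} in the step from $t_j$ to $t_{j+1}$. By Lemma~\ref{lem:dist}, $\mat_\tau(\wh Y^{j+1})$ is within
$$
\eta_j=\wh\ell_j+2h\eps
$$
of a matrix of rank at most $r^j$. This has two consequences. If $s^j\ge r^j$, then $e^j\le\eta_j$. If $r^{j+1}>r^j$, then $s^j>r^j$ by \eqref{hsvd}, and the minimality of $s^j$ implies $\eta_j>\vartheta$.

In every step with $s^j<r^j$, the rank decreases by at least one. The number of such steps is therefore at most $r(1+m)$, where $m$ is the number of steps in which the rank increases. We have just seen that $m\vartheta\le\sum_{j<k}\eta_j$. Hence
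$$
\sum_{j<k}e^j\le r\vartheta+(r+1)\sum_{j<k}\eta_j .
$$
Summing over $\tau$ and using \eqref{hsvd}, we find
\begin{equation}\label{Theta}
\Theta_k\le N\bigl(r\vartheta+(r+1)(\Lambda_k+2t^*\eps)\bigr).
\end{equation}
With \eqref{Lambda1} this gives $\Theta_k\le C(\vartheta+\eps+h)$. Since $\Theta_k$ carries a factor $h$ in \eqref{Lambda2}, we obtain $\Lambda_k\le C(\eps+\kappa h+h^2+\vartheta)$. By \eqref{Theta}, $\Theta_k$ has a bound of the same form, and \eqref{fan} yields the stated estimate. The last assertion of the theorem follows from the bound for $\kappa$ in Theorem~\ref{thm:linear}, which is proved next. \hfill$\square$

\section{Linear differential equations}\label{sec:linear}
The expression in \eqref{kappa} involves the component of $F$ in $\ran(P_\tau^\perp Q_\tau)$, which assumption 2 at $Y$ does not control. We recover it from normal components at nearby tensors with a tilted row space. Throughout this section, the hypotheses of Theorem~\ref{thm:linear} hold, $Y=Y^j$, and $t\in[t_j,t_{j+1}]$ is fixed and omitted from the notation.

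\begin{lemma}\label{lem:linear}
Let $s_0=\min\{1,\rho/(2R)\}$. For every branch $\beta$,
$$
\|Q_\beta^\perp P_\beta H[T_\beta]\|\le\sqrt r\,s_0^{-2}\,(24\eps/\rho+4\nu)\,\|T_\beta\| .
$$
\end{lemma}

\begin{proof}
We identify tensors with their matricizations $\mat_{\neg\beta}$. Let $Y=\mb U\mb S\mb V^*$ be the reduced SVD, of rank $p=r_\beta$. Then $Q_\beta^\perp$ is left multiplication by $\mb P^\perp=\mb I-\mb U\mb U^*$, and $P_\beta$ is right multiplication by $\mb V\mb V^*$. Further, $W_\beta$ is right multiplication by an orthogonal projection $\mb W\ge\mb V\mb V^*$, whose rank we call $m$. The space $\cL_\beta$ consists of the matrices $X$ with $X=\mb U\mb U^*X\mb W$.

We may assume $T_\beta\ne0$. Let $q$ be its rank, and write
$$
T_\beta/\|T_\beta\|=\mb J\mb N^*,\qquad\mb J=\mb U\mb U^*\mb J,\qquad\|\mb J\|=1,
$$
where $\mb N=\mb W\mb N$ has $q$ orthonormal columns and $\mb V^*\mb N=0$. We have $q\le p$ and $q\le m-p$.

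(i) Let $\mb D=\mb W\mb D$ have $q$ columns. We claim that
\begin{equation}\label{kernel}
\|\mb P^\perp F(X)\mb D\|\le\eps\|\mb D\|_2\qquad\text{if }X\in\cL_\beta,\ \ \|X-Y\|<\rho,\ \ X\mb D=0 .
\end{equation}
For $X\in\cL_\beta$, let $\mb K_X$ be the orthogonal projection onto the null space of $X$. If $X\in\cL_\beta\cap\M$ and $\|X-Y\|<\rho$, then $X$ has the same range as $\mb U$. Assumption 2 and Lemma~\ref{lem:tangent}(b), applied at $X$, give $\|\mb P^\perp F(X)\mb K_X\|\le\eps$. As $\mb K_X$ is continuous on matrices of rank $p$, Lemma~\ref{lem:tangent}(a) extends this bound to all $X\in\cL_\beta$ of rank $p$ with $\|X-Y\|<\rho$. This proves \eqref{kernel} for $X$ of rank $p$. Since $m-q\ge p$, the linear space $\{X\in\cL_\beta:X\mb D=0\}$ contains matrices of rank $p$, and they are then dense in it. The claim follows by continuity.

(ii) Let $\mb C$ consist of any $q$ of the columns of $\mb V$. For real $s$ with $|s|\le s_0$, set
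$$
\mb D_s=\mb N+s\mb C,\qquad X_s=Y-sY\mb C\mb N^*,\qquad J_s=\mb J(\mb C^*-s\mb N^*).
$$
Both $X_s$ and $J_s$ lie in $\cL_\beta$. Using $Y\mb N=0$ and $\mb C^*\mb N=0$, we find $X_s\mb D_s=J_s\mb D_s=0$. Moreover,
$$
\|X_s-Y\|\le\rho/2,\qquad\|J_s\|\le\sqrt2,\qquad\|\mb D_s\|_2\le\sqrt2 .
$$
So \eqref{kernel} applies to $X_s$ and to $X_s+\frac\rho4J_s$. Taking the difference and using the Lipschitz bound for $G$, we see that
$$
\phi(s)=\mb P^\perp H[J_s]\,\mb D_s\qquad\text{satisfies}\qquad\|\phi(s)\|\le12\eps/\rho+2\nu .
$$
Now $\phi$ is a quadratic polynomial in $s$, whose coefficient of $s^2$ is
$$
-\mb P^\perp H[\mb J\mb N^*]\,\mb C=\frac{\phi(s_0)-2\phi(0)+\phi(-s_0)}{2s_0^2}.
$$
Its norm is thus at most $s_0^{-2}(24\eps/\rho+4\nu)$. At most $r$ choices of $\mb C$ cover all columns of $\mb V$, and summing the squared norms gives the result.
\end{proof}

{\it Proof of Theorem {\rm\ref{thm:linear}}.}
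The left-hand side of \eqref{kappa} is at most
$$
s\,\|P_\tau^\perp Q_\tau H[Q_\tau^\perp T]\|+s\nu B .
$$
By Lemma~\ref{lem:tangent}, $Q_\tau^\perp T=\sum_{\beta\le\neg\tau}T_\beta$ with $\sum_\beta\|T_\beta\|\le\sqrt N B$. Each of these $\beta$ is disjoint from $\tau$. Hence \eqref{nested} gives $Q_\beta\le P_\tau$ and $Q_\tau\le P_\beta$, so that $P_\tau^\perp Q_\tau\le Q_\beta^\perp P_\beta$. Lemma~\ref{lem:linear} now yields
$$
\kappa\le\nu B+\sqrt{Nr}\,B\,s_0^{-2}(24\eps/\rho+4\nu)\le c\sqrt{dr}\,(\eps+\nu).
$$
We insert this into Theorem~\ref{thm:main}. It remains to note that
$$
h\min\{1,d\sqrt r\,\eps\}\le\eps+d\sqrt r\,h^2,
$$
as is seen by distinguishing the cases $d\sqrt r\,h\le1$ and $d\sqrt r\,h>1$. \hfill$\square$

\section{Sharpness of the bounds}\label{sec:ex}
All examples are for matrices ($d=2$) with $\delta=0$ and without truncation. The subtrees $1$ and $2$ correspond to the column space and the row space, and $e_i$ denotes the $i$th unit vector.

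We use the following consequence of \eqref{flow}. Suppose that $e^{Lt^*}\le6/5$ and that, for a fixed matrix $D$ and all $t_{j+1}\le t^*$,
$$
Y^{j+1}-A_j(t_{j+1})=h^{p+1}(D+D_j)\qquad\text{with}\quad\|D_j\|\le\tfrac14\|D\| .
$$
The exact flow changes each of these errors by at most one fifth of its norm. Hence
\begin{equation}\label{lower}
\|Y^k-A(t_k)\|\ge\bigl(\tfrac34-\tfrac15\cdot\tfrac54\bigr)\,t_kh^p\|D\|=\tfrac12t_kh^p\|D\| .
\end{equation}

\subsection{Order two cannot be improved}
Let $Y^0=e_1e_1^\top\in\C^{3\times3}$ and
$$
F(X)=\mb HX,\qquad\mb H=\begin{pmatrix}0&-1&0\\1&0&-1\\0&1&0\end{pmatrix}.
$$
Then $\eps=0$. For both integrators, the iterates have the form $Y^j=ue_1^\top$ with $u=e_1+O(t_j)$, and $\wh\cU_1$ is spanned by $u$ and $e^{h\mb H}u$. Let $\mb P$ be the orthogonal projection onto this plane. Since $\mb P^\perp e^{s\mb H}u$ vanishes at $s=0$ and $s=h$, it equals $\frac12s(s-h)\mb P^\perp\mb H^2u+O(h^3)$ in between. The error of the Galerkin equation is driven by $-\mb P\mb H\mb P^\perp e^{s\mb H}u$, and so
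$$
Y^{j+1}-A_j(t_{j+1})=\tfrac1{12}h^3\,\mb P\mb H\mb P^\perp\mb H^2Y^j+O(h^4)=-\tfrac1{12}h^3\bigl(e_2e_1^\top+O(t_{j+1})\bigr).
$$
For a sufficiently small fixed $t^*$, \eqref{lower} shows that the error is at least $t_kh^2/24$.

\subsection{The roles of nonlinearity and rank}
For $q\ge1$, $x\in\R^2$ and $u\in\R^3$, consider the $(1+3q)\times(2+q)$ matrix
$$
Y(x,u)=\begin{pmatrix}x^\top&0\\0&q^{-1/2}\,u\otimes\mb I_q\end{pmatrix}.
$$
It has the squared norm $\|x\|^2+\|u\|^2$, and its rank is $r=q+1$ if $x,u\ne0$. We start from $Y^0=Y(e_1,e_1)$. With $\mb N=e_1e_2^\top$ of dimension $2+q$ and $\mb M_i=\operatorname{diag}(0,e_ie_1^\top\otimes\mb I_q)$, let
\begin{align*}
F_{\rm quad}(X)&=X\mb N+\mb M_2X+X_{12}\,\mb M_3X,\\
F_{\rm lin}(X)&=X\mb N+\mb M_2X+X_{12}\,Y(0,e_3),
\end{align*}
where $X_{12}$ is the $(1,2)$ entry of $X$, and $F_{\rm quad}$ is cut off outside a large ball.

We take $\rho=1$. Then $L,B,M,R$ can be chosen independently of $q$. The field $F_{\rm quad}$ is tangential, so $\eps=0$. For $F_{\rm lin}$ we have $\eps=O(q^{-1/2})$, because matrices in $\M$ have a one-dimensional null space and $\|Y(0,e_3)\|_2=q^{-1/2}$.

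\begin{proposition}\label{prop:sharp}
There are $t^*>0$ and $q_0$ such that, for $t_k\le t^*$, the original integrator has the error $\|Y^k-A(t_k)\|\ge t_kh/4$, both for $F_{\rm quad}$ with any $q$ and for $F_{\rm lin}$ with $q\ge q_0$.
\end{proposition}

\begin{proof}
On matrices $Y(x,u)$, the differential equation reads
$$
\dot x=x_1e_2,\qquad\dot u=u_1e_2+w\,x_2e_3,
$$
with $w=u_1$ for $F_{\rm quad}$ and $w=1$ for $F_{\rm lin}$. Assume inductively that $Y^j=Y(x,u)$. Then $(x,u)=(e_1,e_1)+O(t_j)$. The projections $Q_1$ and $Q_2$ preserve matrices of this form. They project the first argument onto the line through $x$ and the second onto the line through $u$, respectively.

In $A_j$ and $Z_2$, the first argument is $x+sx_1e_2$ at time $t_j+s$. Hence $\wh\cU_2$ is the whole space. In $Z_1$, it is $e^{as}x$ with $a=x_1x_2/\|x\|^2$. Let $u^A$ and $u^Z$ be the second arguments of $A_j$ and $Z_1$ at time $t_{j+1}$. Since $u_1$ is constant along both,
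$$
u^A-u^Z=w\,e_3\int_0^h(x_2+sx_1-e^{as}x_2)\,ds=\tfrac12h^2\bigl(e_3+O(t_{j+1})\bigr).
$$
The projection $\wh W_{\bar\tau}$ leaves the first argument unchanged and projects the second onto the span of $u$ and $(u^Z-u)/h=e_2+O(t_{j+1})$. Thus $Y^{j+1}$ again has the stated form, and \eqref{root} gives
$$
Y^{j+1}-A_j(t_{j+1})=-\tfrac12h^2\bigl(Y(0,e_3)+O(t_{j+1}+\eps)\bigr).
$$
All constants are independent of $q$. The result follows from \eqref{lower}.
\end{proof}

The example $F_{\rm quad}$ shows that the original integrator is only of first order for general smooth $F$, even if $\eps=\vartheta=0$. So neither $\kappa h$ in Theorem~\ref{thm:main} nor $\nu h$ in Theorem~\ref{thm:linear} can be dropped.

The example $F_{\rm lin}$ shows that the factor $\sqrt r$ in Theorem~\ref{thm:linear} is necessary. Suppose that the error were bounded by $c(\eps+g(r)h^2)$ with $c$ independent of $r$. Choose $k$ proportional to $\sqrt q$, with a factor so small that $h=t^*/k$ satisfies $c\eps\le t^*h/8$. Proposition~\ref{prop:sharp} then gives $g(r)\ge k/(8c)$, which is bounded from below by a positive multiple of $\sqrt r$ for large $r$. We make no claim of optimality for the powers of $d$.

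\begin{thebibliography}{99}

\bibitem{B97}
R.~Bhatia. {\em Matrix Analysis}. Springer, New York, 1997.

\bibitem{CEKL24}
G.~Ceruti, L.~Einkemmer, J.~Kusch, and C.~Lubich. A robust second-order low-rank BUG integrator based on the midpoint rule. {\em BIT Numer. Math.}, 64:30, 2024.

\bibitem{CKL22}
G.~Ceruti, J.~Kusch, and C.~Lubich. A rank-adaptive robust integrator for dynamical low-rank approximation. {\em BIT Numer. Math.}, 62:1149--1174, 2022.

\bibitem{CKLS24}
G.~Ceruti, J.~Kusch, C.~Lubich, and D.~Sulz. A parallel Basis Update and Galerkin integrator for tree tensor networks. arXiv:2412.00858, 2024.

\bibitem{CL22}
G.~Ceruti and C.~Lubich. An unconventional robust integrator for dynamical low-rank approximation. {\em BIT Numer. Math.}, 62:23--44, 2022.

\bibitem{CLS23}
G.~Ceruti, C.~Lubich, and D.~Sulz. Rank-adaptive time integration of tree tensor networks. {\em SIAM J. Numer. Anal.}, 61:194--222, 2023. arXiv:2201.10291.

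\bibitem{CLW21}
G.~Ceruti, C.~Lubich, and H.~Walach. Time integration of tree tensor networks. {\em SIAM J. Numer. Anal.}, 59:289--313, 2021.

\bibitem{FHN21}
A.~Falc\'o, W.~Hackbusch, and A.~Nouy. Tree-based tensor formats. {\em SeMA J.}, 78:159--173, 2021.

\bibitem{G10}
L.~Grasedyck. Hierarchical singular value decomposition of tensors. {\em SIAM J. Matrix Anal. Appl.}, 31:2029--2054, 2010.

\bibitem{HKS26}
C.~D. Hauck, J.~Kusch, and S.~Schotth\"ofer. High-order robust basis-update \& Galerkin integrators for dynamical low-rank approximation. arXiv:2608.27749, 2026.

\bibitem{KLW16}
E.~Kieri, C.~Lubich, and H.~Walach. Discretized dynamical low-rank approximation in the presence of small singular values. {\em SIAM J. Numer. Anal.}, 54:1020--1038, 2016.

\bibitem{K25}
J.~Kusch. Second-order robust parallel integrators for dynamical low-rank approximation. {\em BIT Numer. Math.}, 65:31, 2025.

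\bibitem{KS26}
J.~Kusch and D.~Sulz. Robust second-order time integration of tree tensor networks. arXiv:2610.11747, 2026.

\bibitem{LOV15}
C.~Lubich, I.~V. Oseledets, and B.~Vandereycken. Time integration of tensor trains. {\em SIAM J. Numer. Anal.}, 53:917--941, 2015.

\bibitem{NR26}
F.~Nobile and S.~Riffaud. High-order BUG dynamical low-rank integrators based on explicit Runge--Kutta methods. {\em J. Sci. Comput.}, 107:102, 2026.

\bibitem{UV13}
A.~Uschmajew and B.~Vandereycken. The geometry of algorithms using hierarchical tensors. {\em Linear Algebra Appl.}, 439:133--166, 2013.

\bibitem{Z26}
S.~Zhang. Robust high-order BUG integrators without basis augmentation. arXiv:2611.15175, 2026.

\bibitem{ZH26}
S.~Zhang and J.~Hu. Robust high-order projector-splitting integrators. arXiv:2608.17157, 2026.

\end{thebibliography}

\appendix
\section{Distance of exact solutions from the manifold}
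The usual comparison with the solution of the projected differential equation presupposes that this solution keeps its full rank during the step. We give an argument that does not need this. It uses only Lemma~\ref{lem:tangent} and assumptions 1 and 2, in the one-step notation of Section~\ref{sec:local}.

\begin{lemma}\label{lem:dist}
Let $h\le h_0$, and let $\wt A$ solve the differential equation with $\wt A(0)\in\overline\M$ and $\|\wt A(0)-Y\|\le\rho/2$. Then
$$
\dist(\wt A(h),\overline\M)\le2h\eps .
$$
\end{lemma}

\begin{proof}
Fix $t\in[0,h]$. Let $X$ be a point of $\overline\M$ nearest to $\wt A(t)$, and set $D=\wt A(t)-X$. We have $\|\wt A(t)-\wt A(0)\|\le Bt$ and $\|D\|\le Bt$, so that $\|X-Y\|<\rho$. We first show that
\begin{equation}\label{normal}
\Re\langle D,F(t,X)\rangle\le\eps\|D\| .
\end{equation}
Choose $X_i\in\M$ with $X_i\to X$ and $\|X_i-Y\|<\rho$, and let $T^i=\Pi_{X_i}F(t,X_i)$. Fix $\tau<\bar\tau$. Lemma~\ref{lem:tangent}, applied at $X_i$, gives
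$$
T^i=P_\tau Q_\tau T^i+\sum_{\beta\le\tau}T^i_\beta+\sum_{\beta\le\neg\tau}T^i_\beta .
$$
Each term $S^i$ on the right has norm at most $B$, and $X_i+sS^i\in\overline\M$ for all $s\in\R$. Along a subsequence, each of the finitely many terms converges to a limit $S$, and then $X+sS\in\overline\M$ for all $s\in\R$. Since $X$ is a nearest point, $\Re\langle D,S\rangle=0$. By assumption 2, the sum of the limits differs from $F(t,X)$ by at most $\eps$. This proves \eqref{normal}.

The function $\varphi(t)=\dist(\wt A(t),\overline\M)$ is Lipschitz continuous, with $\varphi(0)=0$ and $\varphi(t+s)\le\|\wt A(t+s)-X\|$. Wherever $\varphi(t)>0$, its upper right derivative is therefore at most
$$
\frac{\Re\langle D,F(t,\wt A(t))\rangle}{\|D\|}\le L\varphi(t)+\eps .
$$
Gronwall's inequality yields $\varphi(h)\le\eps(e^{Lh}-1)/L\le2h\eps$.
\end{proof}

\end{document}
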